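\documentclass[twoside,11pt]{article}

\usepackage{amssymb,latexsym,amsfonts,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Reversing Cause and Effect in\\ Second Order Exponential Models on the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Janzing, Sun, and Sch\"olkopf proposed to infer causal directions by fitting second order
exponential models. For variables with range $\R^d$ these models are Gaussian and always fit in
both directions. We ask how much of this symmetry survives when the range is $\Z^d$.

The answer depends on the arithmetic of the canonical correlations of the underlying Gaussian.
If both directions fit, the nonzero canonical correlations have geometric mean at least $1/2$.
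This bound is sharp and independent of the dimensions, so weak causal links are always identifiable.
For a scalar cause and a vector-valued effect, the squared correlations that can hide the direction
are exactly $\frac14,\frac13,\frac38,\dots,\frac{m-1}{2m},\dots$ and the rational numbers in
$[\frac12,1)$. We also show that the systems in which each variable can pass for the effect of all
the others come from crystallographic root systems, and we give an explicit condition under which
the whole DAG is identifiable.
\end{abstract}

\section{Introduction}

Conditional independences determine a causal directed acyclic graph (DAG) at best up to Markov
equivalence \cite{Spirtes,Pearl}. In particular, they never separate $X\rightarrow Y$ from
$Y\rightarrow X$. A common remedy is to admit only a restricted class of Markov kernels and to
prefer the direction in which the data fit this class. To understand such a method, one needs to know
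the distributions that fit in both directions. For linear models with independent noise these are the
Gaussians \cite{Shimizu}, and the exceptions for non-linear additive noise are studied in
\cite{Hoyer,PetersJMLR}.

Janzing, Sun, and Sch\"olkopf \cite{JSS}, continuing \cite{SJS}, admit the kernels that maximize
conditional entropy for given first and second moments. All asymmetry in their {\it second order
models} comes from the domains of the variables. If every domain is $\R$, the method is blind.
They prove that it always succeeds for a dependent pair of one binary and one real variable,
and that the order matters for four or more binary variables.
Here we study the discrete domain that resembles the real line most, the integers, and ask
{\it which strengths of dependence allow cause and effect to be exchanged}.

We first recall what is known for related models. Discrete variables have been treated via additive
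noise \cite{PetersDiscrete}, quadratic variance functions \cite{ParkRaskutti}, and edges between ordinal
and exponential family nodes \cite{Mishra}. Closest to our setting are the criteria of Bodik and
Chavez-Demoulin \cite{Bodik} and of Song, Park, and Park \cite{Song} for exponential family kernels.
They give identifiability when the natural parameter of the effect is {\it not} affine in the relevant
statistics of the cause. In second order models it is always affine. For affine one-parameter families,
\cite{Bodik} derives the form that the density of the cause must have in an unidentifiable case.
When such a density is itself of second order is the question we have to decide.
The guarantees of \cite{Deng} for generalized linear DAGs refer to the set of all orders
compatible with the distribution and do not determine this set.

Second order densities on $\Z^d$ are known as discrete Gaussians \cite{Kemp,AA}.
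Agostini and Am\'endola \cite[Propositions 3.8 and 3.9]{AA} show that a marginal of a discrete Gaussian
differs from a discrete Gaussian by a theta function, and that this factor is harmless under independence.
In lattice cryptography, second order models appear as Klein's sampler \cite{Klein}, which is
approximately a discrete Gaussian when the variances are large \cite{GPV}.
We are not aware of earlier work on the dependent cases in which two complementary marginals are
exactly discrete Gaussians.

To see that such cases exist, let $X$ and $Y$ be integer-valued with
\begin{equation}\label{first}
p(x)\propto e^{-\frac32(x-\frac12)^2}\,,\qquad p(y|x)\propto e^{-2(y-\frac x2-\frac14)^2}\,.
\end{equation}
The center $x/2+1/4$ always has distance $1/4$ from the nearest integer. Hence the normalization of
$p(y|x)$ does not depend on $x$, and
\[
p(x,y)\propto \exp\big(-(x-\tfrac12)^2-(x-y)^2-(y-\tfrac12)^2\big)
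\]
is symmetric in $x$ and $y$. Read as a density on $\R^2$, this is a Gaussian with correlation $1/2$.

In Section~\ref{Main} we show that no weaker dependence can be reversed, even for vectors of arbitrary
dimension (Theorem~\ref{Gap}), and we find all reversible correlations when one of the two variables
is scalar (Theorem~\ref{Spec}). Section~\ref{Models} provides the tools, and Section~\ref{Special}
treats systems of scalar variables.

\section{Second order models on the integer lattice}\label{Models}

Let $X_j$ take values in $\Z^{d_j}$. A second order model for the order $X_1,\dots,X_n$ is given by
conditionals
\[
p(x_j|x_1,\dots,x_{j-1})\propto\exp\Big(\alpha_j^Tx_j+x_j^T\sum_{i\le j}\beta_{ji}x_i\Big)
\]
with respect to counting measure \cite{JSS}. Normalizability means that the symmetric part $-A_j$ of
$\beta_{jj}$ is negative definite (Appendix~\ref{AppNorm}). Completing the square, we write the
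conditional as $e^{-q_j}/Z_j$ with
\[
q_j:=(x_j-t_j)^TA_j(x_j-t_j)\,,\qquad t_j:=c_j+\sum_{i<j}B_{ji}x_i\,.
\]
The partition function $Z_j$ is a positive, continuous, $\Z^{d_j}$-periodic function of the center $t_j$.
Thus $\log Z_j$ is bounded. The joint density is
\begin{equation}\label{joint}
p=\frac{e^{-Q}}{Z_1\cdots Z_n}\,,\qquad Q(v):=\sum_j q_j=(v-\mu)^TK(v-\mu)\,,
\end{equation}
where $v=(x_1,\dots,x_n)$ and $K$ is positive definite. A polynomial that is bounded on the lattice is
constant. Since $\log p+Q$ is bounded, $K$ and $\mu$ are determined by $p$. They depend neither on the
order nor on the way the coordinates are grouped into variables.

\begin{Definition}[Gaussian counterpart and reversibility]${}$\\
The Gaussian counterpart of $p$ is the normal distribution with density proportional to $e^{-Q}$.
If $p$ itself is proportional to $e^{-Q}$ on the lattice, it is a discrete Gaussian.
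A distribution of $(X,Y)$ on $\Z^k\times\Z^l$ is reversible if it has second order models for both
$X\rightarrow Y$ and $Y\rightarrow X$.
\end{Definition}

{\it All correlations below are those of the Gaussian counterpart.} Let $B$ be its regression matrix of
$Y$ on $X$, which is the matrix $B_{21}$ of the model $X\rightarrow Y$, and let $B'$ be that of $X$ on $Y$.
We call $r:=\operatorname{rank}B$ the rank of the model. It vanishes exactly when $X$ and $Y$ are
independent. The nonzero canonical correlations $1>\rho_1\ge\dots\ge\rho_r>0$ are the square roots of the
nonzero eigenvalues of $B'B$. For scalar $X$ we get the usual coefficient of determination
\begin{equation}\label{Rsq}
\rho_1^2=1-\operatorname{Var}(X|Y)/\operatorname{Var}(X)\,.
\end{equation}

We equip $\R^{k+l}$ with the inner product $\langle u,v\rangle:=u^TKv$. Let $L_X:=\Z^k\times\{0\}$ and
$L_Y:=\{0\}\times\Z^l$, let $V_X,V_Y$ be their spans, and let $P_X,P_Y$ be the orthogonal projections onto
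$V_X,V_Y$. Then $P_Y:V_X\to V_Y$ has matrix $-B$, and its adjoint $P_X:V_Y\to V_X$ has matrix $-B'$.
The $\rho_i$ are therefore the nonzero singular values of either map. For a lattice $\Lambda$ in any
Euclidean space we put
\[
g(v):=e^{-\|v\|^2}\,,\qquad \Theta_\Lambda(t):=\sum_{\lambda\in\Lambda}g(t-\lambda)\,.
\]

\begin{Lemma}\label{Red}
For a second order model $X\rightarrow Y$, the following are equivalent:
\begin{enumerate}
\item[(a)] It is reversible.
\item[(b)] $\Theta_{L_Y}$ is constant on $P_Y\mu+P_YL_X$, and $\Theta_{L_X}$ is constant on $P_X\mu+P_XL_Y$.
\item[(c)] $p(x,y)$, $p(x)$, and $p(y)$ are discrete Gaussians.
\end{enumerate}
Moreover, every distribution satisfying (c) is reversible.
\end{Lemma}

\noindent
Proof: The partition function of $p(y|x)$ is $\Theta_{L_Y}(P_Y(\mu-x))$. If (a) holds, that of $p(x|y)$ is
$\Theta_{L_X}(P_X(\mu-y))$. By eq.~(\ref{joint}) their quotient is constant. One depends only on $x$ and the
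other only on $y$, which gives (b). If (b) holds, then $p\propto e^{-Q}$ and
\begin{equation}\label{marg}
p(y)\propto g\big((1-P_X)(y-\mu)\big)\,\Theta_{L_X}(P_X(\mu-y))\,,
\end{equation}
which gives (c). Finally, the conditionals of a discrete Gaussian are of second order, so (c) provides
models in both directions. $\Box$

\vspace{0.3cm}
The next lemma limits the size of a group on which a sum of Gaussians can be constant. Its proof combines
the lattice rotation behind Riemann's addition formula \cite{Mumford,RSD} with the rank argument that
bounds the number of nodes of a cubature rule \cite{Stroud}.

\begin{Lemma}\label{Count}
Let $\Pi\subset\Lambda$ be lattices of full rank in a Euclidean space $E$ of dimension $d$. Let $c\in E$,
and let $w:\Lambda\to(0,\infty)$ be $\Pi$-periodic. If
\[
F(t):=\sum_{\lambda\in\Lambda}w(\lambda)\,g(t+c-\lambda)
\]
is constant on a subgroup $H$ of $E$ that contains $\Pi$, then $[H:\Pi]\le 2^d\,[\Lambda:\Pi]$.
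\end{Lemma}

\noindent
Proof: The substitution $u=\lambda+\pi$, $v=\lambda-\pi$ maps $\Lambda\times\Pi$ bijectively onto the pairs
$(u,v)\in\Lambda^2$ with $u-v\in2\Pi$. We have $w(\lambda)=w(u)$, and the parallelogram law gives
\[
g(s+t+c-\lambda)\,g(s-t-\pi)=g\Big(s+\frac{c-u}2\Big)^2g\Big(t+\frac{c-v}2\Big)^2\,.
\]
Summation yields
\begin{equation}\label{add}
F(s+t)\,\Theta_\Pi(s-t)=\sum_{\kappa\in\Lambda/2\Pi}w(\kappa)f_\kappa(s)f_\kappa(t)\,,\qquad
f_\kappa(s):=\sum_{u\in\kappa}g\Big(s+\frac{c-u}2\Big)^2 .
\end{equation}
Let $h_1,\dots,h_N\in H$ be distinct modulo $\Pi$. All $F(h_i+h_j)$ equal the same positive number. By
eq.~(\ref{add}), the matrix $(\Theta_\Pi(h_i-h_j))_{ij}$ has rank at most $|\Lambda/2\Pi|=2^d[\Lambda:\Pi]$.

By Poisson summation, all Fourier coefficients $\gamma_\xi$ of $\Theta_\Pi$ on the torus $E/\Pi$ are strictly
positive. For real $z_1,\dots,z_N$,
\[
\sum_{i,j}z_iz_j\Theta_\Pi(h_i-h_j)=\sum_{\xi}\gamma_\xi\Big|\sum_jz_j\,\xi(h_j)\Big|^2\,,
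\]
where $\xi$ runs over the characters of the torus. This vanishes only if the measure with masses $z_j$ at the
points $h_j$ is zero. The matrix therefore has rank $N$. $\Box$

\vspace{0.3cm}
In one dimension we use, for $a>0$,
\[
\theta_a(t):=\sum_{j\in\Z}e^{-a(j-t)^2}\,,\qquad \psi_a(t):=\sum_{j\in\Z}(-1)^je^{-a(j-t)^2}\,.
\]
The real zeros of $\psi_a$ are classical (Appendix~\ref{AppZero}):
\begin{equation}\label{zeros}
\psi_a(t)=0\quad\Longleftrightarrow\quad t\in\tfrac12+\Z\,.
\end{equation}

\begin{Lemma}\label{Quarter}
Let $H$ be a subgroup of $\R$ that contains $\Z$. Then $\theta_a$ is constant on $c+H$ if and only if either
$H=\Z$, or $H=\frac12\Z$ and $c\in\frac14+\frac12\Z$.
\end{Lemma}

\noindent
Proof: By Lemma~\ref{Count} with $\Pi=\Lambda=\Z$, constancy requires $[H:\Z]\le2$. For $H=\Z$ it is automatic.
For $H=\frac12\Z$ use $\theta_a(c)-\theta_a(c+\frac12)=\psi_{a/4}(2c)$ and eq.~(\ref{zeros}). $\Box$

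\section{Identifiability results for scalar variables}\label{Special}

\subsection{Two integer-valued variables}\label{Two}

Let $c+bx$ and $c'+b'y$ be the regression lines of the Gaussian counterpart, so that $\rho_1^2=bb'<1$.
By Lemmas~\ref{Red} and~\ref{Quarter}, a dependent model is reversible if and only if
\[
\{2|b|,2|b'|\}=\{1\},\quad\{1,2\},\quad\mbox{or}\quad\{1,3\}\,,
\]
and each non-integer slope comes with an intercept in $\frac14+\frac12\Z$. Since $K$ and $\mu$ are arbitrary,
all three cases occur. They have $\rho_1^2=\frac14,\frac12,\frac34$. The unsigned angle between $V_X$ and $V_Y$ is
$60$, $45$, or $30$ degrees, as in the root systems $A_2$, $B_2$, and $G_2$.

\subsection{More than two variables}

The appearance of root systems is no accident.

\begin{Theorem}[every variable is an effect of the others]${}$\\\label{Root}
Let $X_1,\dots,X_n$ be integer-valued, $n\ge2$. The following are equivalent:
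\begin{enumerate}
\item[(a)] For every $j$ there is a second order model from the vector $(X_i)_{i\ne j}$ to $X_j$.
\item[(b)] $p$ is a discrete Gaussian, all numbers $2K_{ij}/K_{jj}$ are integers, and
$(K\mu)_j/K_{jj}\in\frac14+\frac12\Z$ whenever $2K_{ij}/K_{jj}$ is odd for some $i$.
\end{enumerate}
The matrices $K$ that occur are exactly the Gram matrices of $n$ linearly independent roots of a
crystallographic root system.
\end{Theorem}

\noindent
Proof: Under (a), eq.~(\ref{joint}) shows for every $j$ that $pe^Q$ does not depend on $x_j$. Hence
$p\propto e^{-Q}$. For such $p$, the conditional of $X_j$ given the others has center
\[
t_j=\frac{(K\mu)_j}{K_{jj}}-\sum_{i\ne j}\frac{K_{ij}}{K_{jj}}\,x_i\,.
\]
As in eq.~(\ref{marg}), the marginal of the others is a Gaussian function times $\theta_{K_{jj}}(t_j)$.
The logarithm of this factor is bounded, so the marginal is of second order if and only if the factor is
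constant. Lemma~\ref{Quarter} with $H=\sum_i(K_{ij}/K_{jj})\Z$ now gives the equivalence.

The condition on $\mu$ can always be met because $K$ is invertible. The rest is standard (compare the
quasi-Cartan matrices of \cite{BGZ}). The integrality condition says that the orthogonal reflections along the
unit vectors $e_j$ preserve $\Z^n$. They then generate a finite group, and the orbits of the $e_j$ form a
crystallographic root system. Conversely, roots satisfy the condition by definition. $\Box$

\vspace{0.3cm}
The root system $E_8$, for instance, yields eight dependent variables each of which looks like the effect of the
other seven. However, the complete symmetry of the real-valued case cannot be reached.

\begin{Corollary}\label{All}
Integer-valued variables $X_1,\dots,X_n$ have second order models for all $n!$ orders if and only if they split
into mutually independent blocks, each a single discrete Gaussian variable or a reversible pair from
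Subsection~\ref{Two}.
\end{Corollary}

\noindent
Proof: Such products clearly admit all orders. Conversely, assume that all orders are admitted. Any subset of
the variables can be put first, with any of its members last among them. As above, its marginal is then a
discrete Gaussian, whose counterpart is the corresponding marginal of the counterpart of $p$. So
Theorem~\ref{Root} applies to all pairs and triples. Consequently, all squared correlations, and all squared
partial correlations given one variable, lie in $\frac14\Z$. For each triple, $8\rho_{ij}\rho_{jh}\rho_{hi}$
is an integer, being a product of three doubled regression slopes.

Suppose that a triple has at least two nonzero correlations. Let $s\le t\le u$ be its three values of
$4\rho_{ij}^2$, so that $1\le t\le u\le 3$ and $stu$ is a square. Four times the determinant of its correlation
matrix is $D=4-s-t-u\pm\sqrt{stu}>0$. This leaves
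\[
(s,t,u;D)=(0,1,1;2),\quad(1,1,1;2),\quad(0,1,2;1),\quad(1,2,2;1)\,.
\]
The squared partial correlations are $1-4D/((4-t)(4-u))$ and its images under permutations of $s,t,u$.
One of them equals $1/9$ in the first two cases and $1/3$ in the last two, a contradiction. Hence $K$ is block
diagonal with blocks of size at most two. $\Box$

\subsection{Identifiability of the DAG}

The DAG of a second order model with scalar variables has an arrow $X_i\rightarrow X_j$ whenever the weight
$b_{ji}:=B_{ji}$ is nonzero.

\begin{Theorem}[large denominators determine the DAG]${}$\\\label{DAG}
Assume that, for every node $i$ and every non-empty set $S$ of its children, the weights $b_{ji}$ with $j\in S$
have no common denominator $N\le2^{|S|}$. Then every second order model of the same distribution, for any
order of the variables, has the same DAG and the same Markov kernels.
\end{Theorem}

Note that faithfulness is not needed and that nothing is assumed about the competing model. The hypothesis holds,
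for instance, if all nonzero weights are irrational, or if the weights leaving each node with $h$ children have
modulus less than $2^{-h}$.

\vspace{0.3cm}
\noindent
Proof: We remove sinks one at a time, as is usual in such arguments \cite{PetersJMLR}. Let $X_i$ be last in the
competing order. Then $pe^Q$ does not depend on $x_i$. Let $S$ be the set of children of $i$ in the given model.
Setting all other variables to zero in eq.~(\ref{joint}), we find that
\[
\prod_{j\in S}\theta_{A_j}(c_j+b_{ji}x_i)
\]
is constant for $x_i\in\Z$. If $S\neq\emptyset$, this says that $\Theta_{\Z^S}$, for the inner product
$\operatorname{diag}(A_j)$, is constant on a coset of $H:=\Z^S+\Z\,(b_{ji})_{j\in S}$. By Lemma~\ref{Count},
$[H:\Z^S]\le2^{|S|}$. This index is a common denominator of the weights, contrary to the hypothesis.

Hence $X_i$ is a sink in both models, and in both its kernel is the conditional of $X_i$ given all other
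variables. This conditional determines the weights of the arrows into $X_i$. Summing out $X_i$ preserves the
hypothesis, and the claim follows by induction. $\Box$

\section{Reversible correlations between vector-valued variables}\label{Main}

\subsection{The correlation gap}

For vectors, slopes with large denominators do occur. If $Y_0,\dots,Y_{N-1}$ are conditionally independent with
equal widths and centers $(x+j)/N$, the partition function $\prod_j\theta_a((x+j)/N)$ is constant on $\Z$.
One might therefore expect every correlation to be approximable by reversible models of high dimension.
This is not the case.

\begin{Theorem}[weak dependences cannot be reversed]${}$\\\label{Gap}
For a reversible model on $\Z^k\times\Z^l$ of rank $r\ge1$, the matrices $B$ and $B'$ are rational, with common
denominators at most $2^l$ and $2^k$, respectively, and
\[
(\rho_1\rho_2\cdots\rho_r)^{1/r}\ge\tfrac12\,.
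\]
In particular, the causal direction is identifiable for every dependent second order model with $\rho_1<1/2$.
\end{Theorem}

\noindent
Proof of Theorem~\ref{Gap}: By Lemma~\ref{Red} and periodicity, $\Theta_{L_Y}$ is constant on a coset of
$H:=L_Y+P_YL_X$. Lemma~\ref{Count} with $\Pi=\Lambda=L_Y$ shows that $N:=[H:L_Y]\le2^l$. Hence $NB$ is an integer
matrix. The same argument applies to $B'$.

Next we discard the directions that carry no dependence. Put $E_Y:=P_YV_X$ and $E_X:=P_XV_Y$. Both spaces have
dimension $r$. Let $R_Y,R_X$ be the orthogonal projections onto them, and define
\[
\Lambda_Y:=R_YL_Y\,,\quad\Gamma_Y:=P_YL_X\,,\qquad\Lambda_X:=R_XL_X\,,\quad\Gamma_X:=P_XL_Y\,.
\]
The orthogonal complement of $E_Y$ in $V_Y$ is the kernel of the rational matrix $B'$, so it is spanned by vectors
of $L_Y$. Therefore $\Lambda_Y$ is a lattice of full rank in $E_Y$, and likewise $\Lambda_X$ in $E_X$. The map
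$P_Y$ vanishes on the orthogonal complement of $E_X$ in $V_X$, and it maps $E_X$ onto $E_Y$ with singular values
$\rho_1,\dots,\rho_r$. Thus $\Gamma_Y=P_Y\Lambda_X$ is a lattice with covolume
$\vol\Gamma_Y=\rho_1\cdots\rho_r\vol\Lambda_X$. The same holds with $X$ and $Y$ exchanged, and we obtain
\begin{equation}\label{prod}
\delta_X\delta_Y=(\rho_1\cdots\rho_r)^2\qquad\mbox{for}\quad
\delta_X:=\frac{\vol\Gamma_X}{\vol\Lambda_X}\,,\quad\delta_Y:=\frac{\vol\Gamma_Y}{\vol\Lambda_Y}\,.
\end{equation}

The lattice $\Pi:=N\Gamma_Y$ lies in $L_Y\cap E_Y$ and hence in $\Lambda_Y$. In particular,
$\delta_Y=[\Lambda_Y:\Pi]/[\Gamma_Y:\Pi]$ is rational. For $t\in E_Y$, Pythagoras' theorem gives
\begin{equation}\label{proj}
\Theta_{L_Y}(P_Y\mu+t)=\sum_{\lambda\in\Lambda_Y}w(\lambda)\,g(t+R_Y\mu-\lambda)
\end{equation}
with
\[
w(\lambda):=\sum_{y\in L_Y,\;R_Yy=\lambda}g\big((P_Y-R_Y)(\mu-y)\big)\in(0,\infty)\,.
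\]
The function $w$ is $\Pi$-periodic, because adding an element of $L_Y\cap E_Y$ to $y$ does not change
$(P_Y-R_Y)y$. By Lemma~\ref{Red}, the expression (\ref{proj}) is constant for $t\in\Gamma_Y$. A second application
of Lemma~\ref{Count}, now in $E_Y$ with $H=\Gamma_Y$, yields $\delta_Y\ge2^{-r}$. By symmetry $\delta_X\ge2^{-r}$,
and eq.~(\ref{prod}) completes the proof. $\Box$

\subsection{All reversible correlations for rank one}

Our main theorem describes what lies above the gap when the dependence has rank one. This covers all dependent
models in which the cause or the effect is scalar.

\begin{Theorem}[the spectrum of reversible correlations]${}$\\\label{Spec}
The values of $\rho_1^2$ attained by reversible models of rank one on $\Z^k\times\Z^l$, with $k$ and $l$
arbitrary, are exactly the elements of
\begin{equation}\label{set}
\Big\{\frac{m-1}{2m}\;:\;m=2,3,4,\dots\Big\}\;\cup\;\Big(\Q\cap\big[\tfrac12,1\big)\Big)\,.
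\end{equation}
Each value is attained with $k=1$, by a family $p\propto e^{-aQ}$ that is reversible for every $a>0$.
\end{Theorem}

A scalar cause with $\rho_1^2=0.3$ is thus always identifiable, whatever the dimension of the effect, whereas for
$\rho_1^2=0.4$ it need not be. The discrete part of the set (\ref{set}) comes from the following refinement of
Lemma~\ref{Count} in dimension one.

\begin{Lemma}\label{Quant}
Let $a>0$, $c\in\R$, and $0<\delta<1$, and let $(w_j)_{j\in\Z}$ be a bounded sequence. If
\[
\sum_{j\in\Z}w_j\,e^{-a(x+c-j/\delta)^2}=C\neq0\qquad\mbox{for all }x\in\Z\,,
\]
then $\delta=1-1/m$ for an integer $m\ge2$.
\end{Lemma}

\noindent
Proof: Put $y_j:=j/\delta-c$ and $b:=a(1-\delta)/\delta>0$, so that $a/(a+b)=\delta$. For all real $x,y,z$,
\[
a(x-y)^2+b(x-z)^2=(a+b)\big(x-\delta y-(1-\delta)z\big)^2+b\delta\,(y-z)^2\,.
\]
Multiply the hypothesis by $(-1)^xe^{-b(x-z)^2}$ and sum over $x\in\Z$. The double sum converges absolutely, and
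we get
\[
C\,\psi_b(z)=\sum_{j\in\Z}w_j\,e^{-b\delta(y_j-z)^2}\,\psi_{a+b}\big(j-\delta c+(1-\delta)z\big)\,.
\]
By eq.~(\ref{zeros}), every term on the right vanishes when $(1-\delta)z-\delta c\in\frac12+\Z$. These $z$ form an
arithmetic progression with step $1/(1-\delta)>1$. They are zeros of $\psi_b$, so they all lie in $\frac12+\Z$.
The step is therefore an integer $m\ge2$. $\Box$

\vspace{0.3cm}
\noindent
Proof (of Theorem~\ref{Spec}): First let a reversible model of rank one be given. We use the notation of the
previous subsection and choose the coordinate on the line $E_Y$ such that $\Gamma_Y=\Z$. Then
$\Lambda_Y=\delta_Y^{-1}\Z$, and (\ref{proj}) is a sum of the form in Lemma~\ref{Quant}, with periodic weights.
Hence either $\delta_Y\ge1$ or $\delta_Y=1-1/m$ with $m\ge2$. The same alternative holds for $\delta_X$.

By eq.~(\ref{prod}), $\rho_1^2=\delta_X\delta_Y$ is rational. Assume that it is less than $1/2$. Both factors are
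at least $1/2$, so both are less than $1$, and
\[
\rho_1^2=\Big(1-\frac1m\Big)\Big(1-\frac1{m'}\Big)\,,\qquad m\ge m'\ge2\,.
\]
If $m'=2$, this is $(m-1)/(2m)$. If $m'\ge3$, the product is less than $1/2$ only for $m=m'=3$, and then it equals
$4/9=(9-1)/(2\cdot9)$. Thus $\rho_1^2$ belongs to the set (\ref{set}).

For the converse we give densities $p\propto e^{-aQ}$ with scalar $X$ and check that both marginals are discrete
Gaussians, which suffices by Lemma~\ref{Red}. Additive constants in $Q$ are ignored. In both constructions the
quadratic part of $Q$ is visibly positive definite.

\vspace{0.2cm}
\noindent
{\it The values $(m-1)/(2m)$.} Let $Y=(Y_1,\dots,Y_{m-1})$ and
\[
Q:=\Big(x-\frac12\Big)^2+\Big(x-\sum_{j=1}^{m-1}y_j\Big)^2+\sum_{j=1}^{m-1}\Big(y_j-\frac jm\Big)^2\,.
\]
Its quadratic part is that of the root lattice $A_m$, and $m=2$ is example (\ref{first}). Summation over $x$ gives
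a Gaussian function of $y$ times $\theta_{2a}(\frac14+\frac12\sum_jy_j)$. This factor is constant by
Lemma~\ref{Quarter}.

The sum over $y$ is an instance of the classical multiplication formula for theta functions, which we verify
directly. Put $y_0:=x-\sum_{j\ge1}y_j$ and $u_j:=y_j-j/m$ for $j=0,\dots,m-1$. For fixed $x$, the vector $u$ runs
over the set $U_x$ of all vectors with $u_j\in\Z-j/m$ and mean $\bar u=(x-\frac{m-1}2)/m$. We have
\[
Q=\Big(x-\frac12\Big)^2+\frac1m\Big(x-\frac{m-1}2\Big)^2+\sum_{j=0}^{m-1}(u_j-\bar u)^2\,.
\]
The map $(u_j)\mapsto(u_{j+1}+1/m)$, with indices modulo $m$, is a bijection from $U_x$ to $U_{x+1}$ that preserves
the last sum. So the last sum contributes only a constant factor to $p(x)$, and $p(x)$ is a discrete Gaussian.
The coefficient of $x^2$ is $2$ in $Q$ and $1+1/m$ after minimizing over real $y$. Eq.~(\ref{Rsq}) gives
$\rho_1^2=1-\frac12(1+\frac1m)=\frac{m-1}{2m}$.

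\vspace{0.2cm}
\noindent
{\it The rational values in $[\frac12,1)$.} The value $1/2$ is attained by $Q=x^2-x+(y-x)^2$, see
Subsection~\ref{Two}. For the others we randomize the center of a discrete Gaussian, an idea used for approximate
sampling in \cite{Peikert}, and add variables that make the partition function exactly constant. Let $b\in(0,1)$ be
rational with denominator $N$, let $Y=(W,Y_0,\dots,Y_{N-1})$, and
\[
Q:=(1-b)x^2-x+b(w-x)^2+(y_0-bw-x)^2+\sum_{j=1}^{N-1}\Big(y_j-bw-\frac jN\Big)^2\,.
\]
The terms that contain $x$ add up to $2x^2-x-2xy_0$. Summation over $x$ therefore gives a Gaussian function times
the constant $\theta_{2a}(\frac14+\frac12y_0)$. In the other direction, summation over $y_0,\dots,y_{N-1}$ gives
the factor
\[
\prod_{j=0}^{N-1}\theta_a\Big(bw+\frac jN\Big)=\prod_{j=0}^{N-1}\theta_a\Big(\frac jN\Big)\,,
\]
because $x\in\Z$ and $bw\in\frac1N\Z$. Summation over $w$ then gives $\theta_{ab}(0)$. Hence
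$p(x)\propto e^{-a((1-b)x^2-x)}$, and the model is reversible. Eq.~(\ref{Rsq}) yields $\rho_1^2=(1+b)/2$, which is
an arbitrary rational number in $(\frac12,1)$. $\Box$

\section{Examples of higher rank}

\subsection*{Independent copies}

Taking $r$ independent copies of example (\ref{first}) gives $\rho_1=\dots=\rho_r=1/2$. The inequality of
Theorem~\ref{Gap} is thus sharp for every rank.

\subsection*{An irrational correlation}

Theorem~\ref{Gap} does not extend to the individual $\rho_i$, and Theorem~\ref{Spec} does not extend to rank two.
To see this, let $x,y\in\Z^2$, let $|\cdot|$ be the standard norm, and let $p\propto e^{-Q}$ with
\[
Q:=|M^Tx-h|^2+|My-h|^2+2x^TMy\,,\qquad M:=\begin{pmatrix}2&1\\0&2\end{pmatrix},\quad
h:=\begin{pmatrix}1/2\\1/2\end{pmatrix}.
\]
The quadratic part $|My+x|^2+x^T(MM^T-1)x$ is positive definite. Up to a polynomial in $x$ we have
$Q=|My+x-h|^2$. Summation over $y$ thus produces the factor $\Theta_\Lambda(x-h)$, taken in the standard norm, for
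\[
\Lambda:=M\Z^2=\{(u,v)\in\Z^2:\;v\equiv2u \bmod 4\}\,.
\]
This lattice is invariant under changing the sign of either coordinate, and $\{0,1\}^2$ represents $\Z^2/\Lambda$.
Since $x-h=(\pm\frac12,\pm\frac12)$ for these representatives, the factor is constant. The sum over $x$ is treated
in the same way, because $M^T\Z^2$ arises from $\Lambda$ by exchanging the coordinates. So the model is reversible.
From $B'B=(MM^T)^{-1}$ we get
\[
\rho_1^2=\frac{9+\sqrt{17}}{32}\approx0.41\,,\qquad\rho_2^2=\frac{9-\sqrt{17}}{32}\approx0.15\,,\qquad
\rho_1\rho_2=\frac14\,.
\]

\subsection*{List of results}

The table summarizes our findings on dependent reversible pairs, with the real-valued case for comparison.

\begin{center}
\begin{tabular}{lll}
\hline
domains & rank & correlations \\
\hline
$\R$, $\R$ & $1$ & every $\rho_1^2\in(0,1)$ \\
$\Z$, $\Z$ & $1$ & exactly $\rho_1^2=\frac14,\frac12,\frac34$ \\
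$\Z^k$, $\Z^l$ (all $k,l$) & $1$ & exactly $\rho_1^2=\frac14,\frac13,\frac38,\frac25,\dots$ and $\Q\cap[\frac12,1)$ \\
$\Z^k$, $\Z^l$ & $r$ & $\rho_1\cdots\rho_r\ge2^{-r}$, sharp \\
\hline
\end{tabular}
\end{center}

\section{Discussion and relations to other problems}

Our results support the rule of \cite{JSS} on a domain where it is close to failing, and they locate the
failures. They concern exact distributions. For small $a$, the function
$\theta_a(t)=\sqrt{\pi/a}\,(1+2e^{-\pi^2/a}\cos2\pi t+\cdots)$ is nearly constant. The asymmetry will therefore be
visible in samples of realistic size only if the noise is not much wider than the lattice spacing. Also, the
correlations of the Gaussian counterpart are parameters of the model and in general differ from the moment
correlations of $p$. For the families $p\propto e^{-aQ}$ the two agree in the limit $a\to0$, by convergence of
Riemann sums.

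Lemma~\ref{Quant} can be read as a statement on moment problems. For positive weights, its hypothesis says, after
multiplication by $e^{ax^2}$, that a measure on a geometric progression has the same moments of all integer orders as
a log-normal law. For $\delta=1$ such measures are well known \cite{Leipnik}. The lemma shows that a sparser
progression can carry one only if $\delta=1-1/m$. The shape of the set (\ref{set}), a discrete series realized by
the root systems $A_m$ and followed by a dense part, recalls Jones's index theorem \cite{Jones}. The values are
different, however, and we know of no formal connection.

For rank $r\ge2$, Theorem~\ref{Gap} shows that the $\rho_i^2$ are the roots of a rational polynomial and have
product at least $4^{-r}$. We have not determined which of these tuples occur.

\section{Appendix}

\subsection{Normalizability}\label{AppNorm}

For symmetric $A$, the sum $\sum_{x\in\Z^d}\exp(\alpha^Tx-x^TAx)$ clearly converges if $A$ is positive definite.
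Otherwise, let $v$ be an eigenvector with eigenvalue at most $0$. Infinitely many lattice points lie within distance
$\sqrt d$ of the line $\R v$, and $x^TAx$ is bounded above on them. Since $e^{\alpha^Tx}+e^{-\alpha^Tx}\ge2$, the sum
diverges.

\subsection{Zeros of $\psi_a$}\label{AppZero}

Jacobi's triple product identity \cite{Mumford} states that, for $|q|<1$ and $u\ne0$,
\[
\sum_{j\in\Z}(-1)^jq^{j^2}u^j=\prod_{i\ge1}(1-q^{2i})(1-q^{2i-1}u)(1-q^{2i-1}u^{-1})\,.
\]
For $q=e^{-a}$ and $u=e^{2at}$ the left-hand side is $e^{at^2}\psi_a(t)$. The product converges absolutely, so it
vanishes if and only if one factor does. For real $t$ this means that $2t$ is an odd integer, which is
eq.~(\ref{zeros}).

\end{document}
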